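# Performance Bounds on Greedy Policies From the Bellman Residual at Only a Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a value function for a Markov decision problem with action set $A$ is a linear combination of $d$ fixed features. Williams and Baird showed that its greedy policy is within $2\gamma\varepsilon/(1-\gamma)$ of optimal when the Bellman residual has magnitude at most $\varepsilon$ at every state, and they asked whether a small subset of states could be used instead. This paper shows that such a subset always exists, with no assumption relating the features to the environment. For every positive integer $k$ there is a set of $(2kd)^{O(|A|)}$ states, the same for all weight vectors, such that a residual of at most $\varepsilon$ on this set limits the loss at every state to $C\gamma\varepsilon/(1-\gamma)^{1+1/k}$, where $C$ depends only on $d$, $|A|$, and $k$. A second version has explicit constants. Examples show that the term $1/k$ cannot be removed and that the number of states must grow as a power of $d$ proportional to $|A|$. Corresponding results are given for state-action value functions.

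## 1 Introduction

This paper asks at how many states the Bellman residual of a value function must be small before its greedy policy is certain to be good. The bound of Williams and Baird (1993) is tight, but it uses the residual at all states, while a function approximator is ordinarily trained on very few. Those authors left open the problem of connecting the two, and expected a solution to need assumptions about how the residual generalizes between states. We show that for linear approximators no further assumption is needed. The order of quantifiers matters here. The training states are fixed first, and the guarantee then holds for every function the approximator can represent, including one fitted to those very states.

Earlier work obtains smaller training sets under additional conditions. Munos (2007) and Xie and Jiang (2020) replace the maximum by an average, at the price of concentrability coefficients that can grow with the number of states. Lakshminarayanan, Bhatnagar, and Szepesvári (2018) and Shariff and Szepesvári (2020) assume that every feature vector is a nonnegative combination of a few. Lattimore, Szepesvári, and Weisz (2020) assume that the action values of every policy are nearly linear. Closest to this paper is the TensorPlan algorithm of Weisz et al. (2021), from which we take the idea of multiplying together the residuals of the individual actions. That algorithm assumes that the optimal value function is nearly linear, and the approximation error it tolerates scales as the $|A|$-th power of the desired accuracy. The bounds here are linear in the residual and do not require the optimal value function to be representable, even approximately.

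We treat state value functions first, since all the main arguments appear in that case. The results for state-action value functions then follow by a change of state space.

## 2 Markov Decision Problem and Dynamic Programming

Let $X$ and $A$ be finite sets of states and actions. Action $a$ at state $x$ earns expected reward $R(x,a)$ and leads to state $y$ with probability $p^a_{xy}$. Rewards are discounted by $\gamma\in(0,1)$. Throughout, we abbreviate

$$b=|A|,\qquad H=\frac1{1-\gamma}.$$

A stationary policy is a map $\pi:X\to A$, and $V^\pi(x)$ is its expected discounted return from $x$. The optimal return is $V^*(x)$, and we call $V^*(x)-V^\pi(x)$ the *loss* at $x$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. The standard facts we use may be found in Bertsekas (1987).

## 3 Results For State Value Functions

### 3.1 Backup Operators and Greedy Policies

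For $V:X\to\mathbb R$, let

$$BV(x)=\max_{a\in A}\Big[R(x,a)+\gamma\sum_y p^a_{xy}V(y)\Big],$$

and let $B^\pi V(x)$ be the bracketed expression at $a=\pi(x)$. The unique fixed points of $B$ and $B^\pi$ are $V^*$ and $V^\pi$. A policy $\pi$ is *greedy* for $V$ if $B^\pi V=BV$. We record the following standard facts without proof.

**Lemma 3.1** *The operators $B$ and $B^\pi$ preserve order, and adding a constant $c$ to their argument adds $\gamma c$ to the result. If $BV\le V$, then $V^*\le V$. If $B^\pi V\ge V-c$ for a real number $c$, then $V^\pi\ge V-Hc$.* □

### 3.2 Linear Function Approximators

We fix a $d$-dimensional linear space $\mathcal F$ of state value functions. We assume that it contains the constants, which can always be arranged by adding one feature.

### 3.3 Bellman Residual

The *Bellman residual* of $V$ is $BV-V$. For $S\subseteq X$, define

$$\varepsilon_S(V)=\max_{x\in S}|BV(x)-V(x)|,\qquad m(V)=\max_{x\in X}\,[V(x)-BV(x)].$$

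The theorem of Williams and Baird says that a greedy policy has loss at most $2\gamma H\varepsilon_X(V)$. We also use the *shortfall* of an action,

$$s_V(x,a)=V(x)-R(x,a)-\gamma\sum_y p^a_{xy}V(y).$$

It is an affine function of $V$, and $V(x)-BV(x)=\min_a s_V(x,a)$.

### 3.4 Some Preliminary Observations

Positive residuals need to be checked at only $d$ states. This follows from duality for the approximate linear program studied by de Farias and Van Roy (2003).

**Lemma 3.2** *Let $\nu$ be a probability distribution on $X$, and write $\nu V$ for the mean of $V$. There are a function $\hat V\in\mathcal F$ with $B\hat V\le\hat V$ and a set $S_\nu$ of at most $d$ states such that*

$$\nu\hat V-\nu V\le H\varepsilon_{S_\nu}(V)\qquad\text{for all }V\in\mathcal F.$$

**Proof.** Minimize $\nu V$ over $\mathcal F$ subject to $s_V(x,a)\ge0$ for all $x$ and $a$. Large constants are feasible, and every feasible $V$ is at least $V^*$, so a minimizer $\hat V$ exists. The gradient of the objective is a nonnegative combination of the gradients of the constraints active at $\hat V$. By Carathéodory's theorem for cones, at most $d$ of the coefficients $\lambda(x,a)$ need be nonzero. Thus

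$$\nu V-\nu\hat V=\sum_{x,a}\lambda(x,a)\,s_V(x,a)\qquad\text{for all }V\in\mathcal F.$$

Taking $V=\hat V+1$ gives $\sum\lambda(x,a)=H$. Let $S_\nu$ consist of the states having a nonzero coefficient. At these states $s_V(x,a)\ge-\varepsilon_{S_\nu}(V)$, and the result follows. □

**Proposition 3.1** *There are a function $\hat V\in\mathcal F$ with $B\hat V\le\hat V$ and a set $S_0$ of at most $d$ states with the following property. Let $V\in\mathcal F$, let $\pi$ be greedy for $V$, and put $m=m(V)$ and $\varepsilon=\varepsilon_{S_0}(V)$. Then*

$$V-Hm\;\le\;V^\pi\;\le\;V^*\;\le\;\hat V\;\le\;V-Hm+dH(\varepsilon+m)\tag{1}$$

*and*

$$V^*-V^\pi\le\gamma dH(\varepsilon+m).\tag{2}$$

**Proof.** Fix a basis of $\mathcal F$, and choose a set $Y$ of $d$ states whose feature vectors have the largest determinant in absolute value. This is a barycentric spanner (Awerbuch & Kleinberg, 2004). By Cramer's rule, every feature vector is a combination of these with coefficients in $[-1,1]$, so $\|W\|\le\sum_{y\in Y}|W(y)|$ for all $W\in\mathcal F$. Apply Lemma 3.2 with $\nu$ uniform on $Y$, and set $S_0=S_\nu$.

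The first three inequalities of (1) follow from Lemma 3.1 and optimality of $V^*$. Hence $W=\hat V-V+Hm$ is a nonnegative member of $\mathcal F$, and

$$\|W\|\le d\,\nu W\le dH(\varepsilon+m),$$

which is the last inequality. Now apply $B^\pi$ to the lower bound on $V^\pi$ and $B$ to the upper bound on $V^*$. Subtracting, and using $B^\pi V=BV$, gives (2). □

It remains to bound $m(V)$ by the residual at a few states. Since $m$ is a maximum of minima, it is not convex, and duality is no longer available.

### 3.5 Triangular Systems

We will reduce this remaining problem to one about matrices. For $L\ge1$ and $0<\sigma\le1$, an *$(L,\sigma)$-system of size $N$* is a family of real $N\times N$ matrices $M_a$, one for each action, each of rank at most $d+1$, such that

1. every entry has absolute value at most $L$;
2. every diagonal entry has absolute value at least $1$;
3. whenever $i<j$, there is an action $a$ with $|M_a(j,i)|\le\sigma$.

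Let $\Psi(L,\sigma)$ be the supremum of the possible sizes. Restricting a system to a subset of its indices gives another system.

Our first estimate combines the product of Weisz et al. (2021) with the determinant argument used for eluder dimension (Russo & Van Roy, 2013).

**Lemma 3.3** *Let $L\ge\max\{8,d+1\}$ and $N=\lceil 12b(d+1)^b\log_2L\rceil$. Then $\Psi(L,\,L^{1-b}N^{-1/2})<N$.*

**Proof.** Suppose there is a system of size $N$, and let $P$ be the entrywise product of its matrices. Then $P$ has rank at most $D=(d+1)^b$. In absolute value, its entries are at most $L^b$, those on the diagonal are at least $1$, and those below the diagonal are at most $N^{-1/2}$.

Let $c_i$ be column $i$ of $P$, and put $\Sigma_j=I/N+\sum_{i<j}c_ic_i^{\top}$. Then $\Sigma_j(j,j)\le1$, so the Cauchy–Schwarz inequality gives

$$1\le P(j,j)^2\le\Sigma_j(j,j)\,c_j^{\top}\Sigma_j^{-1}c_j\le c_j^{\top}\Sigma_j^{-1}c_j.$$

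Therefore $\det\Sigma_{j+1}=(1+c_j^{\top}\Sigma_j^{-1}c_j)\det\Sigma_j\ge2\det\Sigma_j$, and

$$2^N\le\det(I+NPP^{\top})\le(1+N^3L^{2b})^D.$$

Put $z=b\log_2L\ge3$. Since $D\le2^z$, we have $N\le13z2^z\le2^{3z}$. The last display then gives $N\le D(1+11z)<12Dz$, a contradiction. □

The factor $L^{1-b}$ appears because one small entry may be multiplied by $b-1$ large ones. Our second estimate avoids it and allows $\sigma$ to be an arbitrarily small power of $1/L$. We replace numbers by linear operators and then count ranks as in the fractional Haemers bound (Bukh & Cox, 2019).

We use the *curve selection lemma* (Bochnak, Coste, & Roy, 1998, Proposition 8.1.13): if $E\subseteq\mathbb R^n$ is semialgebraic and $z$ lies in its closure, then there is a real analytic map from $(-1,1)$ to $\mathbb R^n$ that sends $0$ to $z$ and sends $(0,1)$ into $E$.

**Lemma 3.4** *For every positive integer $p$ there is a number $\beta_0\ge2$, depending only on $d$, $b$, and $p$, such that*

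$$\Psi(\beta^p,1/\beta)\le[(p+1)(d+1)]^b\qquad\text{for all }\beta\ge\beta_0.$$

**Proof.** Fix $N$, and suppose that $(\beta^p,1/\beta)$-systems of size $N$ exist for arbitrarily large $\beta$. It is enough to show that $N\le[(p+1)(d+1)]^b$.

Put $t=1/\beta$ and divide the matrices by $\beta^p$. This gives points of the set $E$ of tuples $(t,(M_a))$ with $0<t\le1$, all ranks at most $d+1$, all entries in $[-1,1]$, and

$$|M_a(i,i)|\ge t^p\ \text{ for all }a,i,\qquad\min_a|M_a(j,i)|\le t^{p+1}\ \text{ for all }i<j.$$

The set $E$ is bounded and semialgebraic, and its closure contains a point with $t=0$. Take an analytic curve through this point as in the curve selection lemma, with parameter $\xi$, and identify each coordinate with its Taylor series in $\mathbb R[[\xi]]$. Let $q\ge1$ be the order of vanishing of $t(\xi)$.

Every diagonal entry has order at most $pq$. For each $i<j$, some one action satisfies the second displayed inequality along a sequence $\xi\downarrow0$, and its entry $M_a(j,i)$ is therefore divisible by $\xi^{(p+1)q}$.

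All minors of size $d+2$ vanish identically. Since $\mathbb R[[\xi]]$ is a principal ideal domain, the columns of $M_a$ generate a free module of rank at most $d+1$. Thus $M_a=F_aG_a$, where $F_a$ and $G_a$ are matrices over $\mathbb R[[\xi]]$ of sizes $N\times(d+1)$ and $(d+1)\times N$.

Let $\Lambda=\mathbb R[[\xi]]/(\xi^{(p+1)q})$, a real vector space of dimension $(p+1)q$. Let $T_a(j,i)$ be the real linear operator on $\Lambda$ given by multiplication by $M_a(j,i)$. Form the block matrix with blocks

$$T(j,i)=\bigotimes_{a\in A}T_a(j,i),$$

taking tensor products over $\mathbb R$. Each block below the diagonal has a zero factor, and each $T_a(i,i)$ has rank at least $q$. The matrix is therefore block triangular with rank at least $Nq^b$.

On the other hand, column $i$ of $G_a$ defines a map $G_a^i:\Lambda\to\Lambda^{d+1}$, row $j$ of $F_a$ defines a map $F_a^j:\Lambda^{d+1}\to\Lambda$, and

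$$T(j,i)=\Big(\bigotimes_aF_a^j\Big)\Big(\bigotimes_aG_a^i\Big).$$

So the whole block matrix factors through a space of dimension $[(d+1)(p+1)q]^b$. Comparing ranks and cancelling $q^b$ completes the proof. □

### 3.6 Derivation of Performance Bounds

The performance bounds are given in Theorems 3.1 and 3.2. Both come from the next proposition, which builds the training set by repeatedly adding a state whose residual the current set fails to reveal.

**Proposition 3.2** *Let $\beta\ge2$ and $0<\sigma\le1$, and put $L=7dH\beta$ and $K=4\beta/\sigma$. There is a set $S\supseteq S_0$ with*

$$|S|\le d+(b+1)\,\Psi(L,\sigma)^2\log_\beta(KL)$$

*such that $m(V)\le K\varepsilon_S(V)$ for all $V\in\mathcal F$.*

**Proof.** Call $V\in\mathcal F$ a *witness* against $S$ if $m(V)>K\varepsilon_S(V)$. A witness has $m(V)>0$, and we define its *level* to be the largest integer power of $\beta$ not exceeding $m(V)$. It suffices to find, for each $\Gamma>0$, a set of the stated size having no witness of level at most $\Gamma$. Since $X$ is finite, some one set then serves for arbitrarily large $\Gamma$.

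Start from $S_0$. If there is a witness against $S_{i-1}$ of level at most $\Gamma$, choose one, $V_i$, whose level $\tau_i$ is largest subject to this restriction. Choose a state $x_i$ attaining $m(V_i)$, and put $S_i=S_{i-1}\cup\{x_i\}$. Since $K>1$, the state $x_i$ is new, so the process ends. A witness against a set is also a witness against its subsets, so the levels $\tau_i$ are nonincreasing. We must count the steps.

With $\hat V$ as in Proposition 3.1, write

$$s_{V_j}(x_i,a)=g_{ia}+\ell_{ia}(u_j),$$

where

$$u_j=V_j-\hat V,\qquad g_{ia}=s_{\hat V}(x_i,a)\ge0,\qquad\ell_{ia}(u)=u(x_i)-\gamma\sum_yp^a_{x_iy}u(y).$$

Since $\varepsilon_{S_0}(V_j)<m(V_j)$, inequality (1) shows that $u_j=Hm(V_j)-W$ with $0\le W\le2dHm(V_j)$. Hence $|\ell_{ia}(u_j)|\le(1+2dH)m(V_j)$. Putting $\rho=3dH\beta$, so that $2(\rho+1)\le L$, we obtain

$$|\ell_{ia}(u_j)|\le\rho\tau_j\qquad\text{for all }i,j,a.\tag{3}$$

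The choice of $x_i$ gives

$$g_{ia}+\ell_{ia}(u_i)\ge\tau_i\qquad\text{for all }i,a.\tag{4}$$

If $i<j$, then $x_i\in S_{j-1}$, so the residual of $V_j$ at $x_i$ has magnitude less than $\beta\tau_j/K=\sigma\tau_j/4$. An action $a$ that is greedy for $V_j$ at $x_i$ therefore satisfies

$$|g_{ia}+\ell_{ia}(u_j)|\le\sigma\tau_j/4\qquad\text{and}\qquad g_{ia}\le(\rho+1)\tau_j,\tag{5}$$

where the second inequality follows from the first and (3).

We first count the indices that share a level $\tau$. On these indices define

$$M_a(j,i)=\frac{\min\{g_{ia},(\rho+1)\tau\}+\ell_{ia}(u_j)}{\tau}.$$

Each column is an affine function of $u_j\in\mathcal F$, so the rank is at most $d+1$. By (3), the entries are bounded by $2\rho+1\le L$. A diagonal entry is at least $1$ by (4) if the minimum equals $g_{ia}$, and by (3) otherwise. Condition 3 follows from (5). Thus at most $\Psi(L,\sigma)$ indices share any level.

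To count the levels, keep one index from each, and let $J$ be the number kept. Say that $i$ *conflicts* with a later index $j$ if either

$$\tau_j>\tau_i/L,\qquad\text{or}\qquad\sigma\tau_j/4<g_{ia}\le(\rho+1)\tau_j\ \text{ for some }a.$$

For fixed $i$, the first condition holds for at most $\log_\beta L$ later indices. For each $a$, the second holds for at most $1+\log_\beta(4(\rho+1)/\sigma)\le\log_\beta(KL)$ indices. Repeatedly select the first remaining index and discard those with which it conflicts. Each selection uses up at most $(b+1)\log_\beta(KL)$ indices, counting the one selected. This leaves a conflict-free set of at least $J/[(b+1)\log_\beta(KL)]$ indices. On this set define

$$M_a(j,i)=\begin{cases}2\ell_{ia}(u_j)/\tau_j&\text{if }g_{ia}\le\tau_i/2,\\1&\text{otherwise.}\end{cases}$$

Each column is an affine function of $u_j/\tau_j$, so again the rank is at most $d+1$. Conditions 1 and 2 follow from (3) and (4). For $i<j$, take the action in (5). The absence of a conflict gives both $g_{ia}\le(\rho+1)\tau_i/L\le\tau_i/2$ and $g_{ia}\le\sigma\tau_j/4$. It follows that $|\ell_{ia}(u_j)|\le\sigma\tau_j/2$ and $|M_a(j,i)|\le\sigma$.

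Hence $J\le(b+1)\Psi(L,\sigma)\log_\beta(KL)$. Multiplying the two counts and adding $|S_0|\le d$ finishes the proof. □

Our first bound has explicit constants. Its dependence on the discount factor will be improved afterward.

**Theorem 3.1** *Put*

$$L=\frac{14d}{1-\gamma},\qquad N=\lceil12b(d+1)^b\log_2L\rceil,\qquad K=8\sqrt N\,L^{b-1}.$$

*There is a set $S$ of at most $d+(b+1)N^2\log_2(KL)$ states such that, for every $V\in\mathcal F$, every policy $\pi$ greedy for $V$, and every state $x$,*

$$V^\pi(x)\ge V^*(x)-\frac{\gamma d(1+K)\,\varepsilon_S(V)}{1-\gamma}.$$

**Proof.** Apply Proposition 3.2 with $\beta=2$ and $\sigma=L^{1-b}N^{-1/2}$. Lemma 3.3 bounds the size of $S$, and (2) bounds the loss. □

With two actions, for example, and ignoring constant and logarithmic factors, $d^4$ states give a loss of $d^3\varepsilon_S/(1-\gamma)^2$. In general the exponent of $1/(1-\gamma)$ in this theorem is $b$. We now bring it arbitrarily close to the exponent $1$ of Williams and Baird, using a number of states that does not depend on $\gamma$.

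**Theorem 3.2** *Let $k$ be a positive integer. There are a constant $C$, depending only on $d$, $b$, and $k$, and a set $S$ with*

$$|S|\le d+(b+1)(2k+5)\,[(2k+2)(d+1)]^{2b}$$

*such that, for every $V\in\mathcal F$, every policy $\pi$ greedy for $V$, and every state $x$,*

$$V^\pi(x)\ge V^*(x)-\frac{C\gamma\,\varepsilon_S(V)}{(1-\gamma)^{1+1/k}}.$$

*Moreover, the following examples exist.*

*(i) For every $n\ge1$ and every $\gamma$, there is an example with $b=d=2$ in which, for each nonempty set $S$ of at most $n$ states, some $V\in\mathcal F$ has a greedy policy whose loss at some state is positive and at least $\gamma\varepsilon_S(V)/(1-\gamma)^{1+1/(n+2)}$.*

*(ii) Let $b\ge2$ and $t\ge1$ be integers, let $d=(b2^t)^2$, and suppose $1-\gamma\le1/[b(t+2)]$. There is a deterministic example with $\dim\mathcal F\le d$ in which, for each set $S$ of fewer than $(\sqrt d/b)^b$ states, some $V\in\mathcal F$ has zero residual on $S$ although no policy greedy for $V$ is optimal.*

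**Proof.** Let $\beta_0$ be given by Lemma 3.4 for $p=2k+1$. Apply Proposition 3.2 with

$$\beta=\max\{\beta_0,(7dH)^{1/(2k)}\},\qquad\sigma=1/\beta.$$

Then $L\le\beta^{2k+1}$ and $K=4\beta^2\le\beta^4$. Hence $\log_\beta(KL)\le2k+5$ and $\Psi(L,\sigma)\le[(2k+2)(d+1)]^b$, which gives the bound on $|S|$. Also $K\le4\beta_0^2(7dH)^{1/k}$, so (2) gives the performance bound with $C=d\,[1+4\beta_0^2(7d)^{1/k}]$.

For (i), put $\lambda=H^{1/(n+2)}$. Take states $x_1,\dots,x_{n+1}$ and two absorbing states $z$ and $z'$ with zero reward. At $x_i$, action 1 earns zero and leads to $z$ with probability $\lambda^{-i}$ and to $z'$ otherwise. Action 2 earns $-\gamma\lambda^i$ and stays at $x_i$. Clearly $V^*=0$. Let $\mathcal F$ be spanned by the constants and the indicator of $z$.

Given $S$, choose $j$ with $x_j\notin S$. Let $V$ equal $-\lambda^{2j}$ at $z$ and zero elsewhere. Its residual is zero at $z'$, is $(1-\gamma)\lambda^{2j}\le\lambda^{j-1}$ at $z$, and at $x_i$ is

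$$-\gamma\min\{\lambda^{2j-i},\lambda^i\}=-\gamma\lambda^{\,j-|i-j|}.$$

Thus $\varepsilon_S(V)\le\lambda^{j-1}$. Action 2 is greedy at $x_j$, and a policy choosing it loses $\gamma H\lambda^j\ge\gamma H\lambda\,\varepsilon_S(V)$ there.

For (ii), we adapt the idea of a hidden word with a quadratic value function from the planning lower bound of Weisz, Szepesvári, and György (2022). Let $A=\{1,\dots,b\}$, and let $h(j)=j(2b-j)$, which is increasing on $\{0,\dots,b\}$. A *word* consists of $b$ blocks of $t$ binary digits each. In a *partial word*, some of the digits are blank. The states and transitions are as follows.

- Each partial word with at least one blank is a state. Action 1 writes 0 in the first blank, and every other action writes 1 there. The reward is zero.
- Each pair $(y,I)$, with $y$ a word and $I\subseteq A$, is a state. We identify $(y,\emptyset)$ with $y$. An action $a\notin I$ earns zero and leads to $(y,I\cup\{a\})$. An action $a\in I$ earns $-\gamma^{-|I|}h(|I|)$ and leads to the partial word obtained by blanking the blocks of $y$ indexed by $I$.
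- There are also a start state $o$ and an absorbing state $z$ with zero reward. At $o$, action 1 earns zero and leads to the wholly blank word $y_0$. Every other action earns $-\eta$ and leads to $z$.

No reward is positive, and every trajectory from $y_0$ meets a negative reward, so $V^*(y_0)<0$. Choose $0<\eta<-\gamma V^*(y_0)$. Then action 1 is not optimal at $o$.

Fix a word $\theta$. For a word or partial word $y$, let $n(y)$ be its number of blanks, and let $D(y)$ be the set of blocks in which some written digit disagrees with $\theta$. Define

$$V_\theta(y)=-\gamma^{n(y)}h(|D(y)|),\qquad V_\theta(y,I)=-\gamma^{-|I|}h(|I\cup D(y)|),\qquad V_\theta(o)=V_\theta(z)=0.$$

We claim that the residual of $V_\theta$ vanishes everywhere except at the state $\theta$. This is immediate at $z$ and at $o$, where action 1 is the only greedy action. At a partial word, writing the digit of $\theta$ leaves $D$ unchanged, while writing the other digit can only enlarge it. So the residual vanishes there too.

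At $(y,I)$, put $j=|I|$ and $r=|D(y)\setminus I|$, and multiply the backed-up value of each action by $-\gamma^j$. The residual vanishes if the smallest of the resulting numbers is $h(j+r)$. An action $a\notin I$ gives $h(|I\cup\{a\}\cup D(y)|)\ge h(j+r)$, with equality if $a\in D(y)$. An action $a\in I$ gives $h(j)+\delta h(r)$, where $\delta=\gamma^{1+j+tj}$. In this case $j\ge1$, so $1-\delta\le(1-\gamma)(t+2)j\le j/b$, and

$$h(j)+\delta h(r)-h(j+r)=2jr-(1-\delta)h(r)\ge2jr-\frac jb\cdot2br=0,$$

with equality if $r=0$. Some action therefore attains $h(j+r)$ unless $r=j=0$, which happens only at the state $\theta$. This proves the claim.

For a fixed state, $|D(y)|$ and $|I\cup D(y)|$ are sums of terms that each depend on one block of $\theta$. They are thus linear forms in the $b2^t=\sqrt d$ indicators that record the value of each block. The indicators for any one block sum to one, so $V_\theta(x)$ is a quadratic form in these indicators, with coefficients depending only on $x$. All the $V_\theta$, together with the constants, therefore lie in a space $\mathcal F$ of dimension at most $(d+\sqrt d)/2+1\le d-1$. There are $2^{tb}=(\sqrt d/b)^b$ words, so $S$ omits some word $\theta$, and $V_\theta$ is the required function. □

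The same sets bound the residual at all states, and they justify training on $S$ alone.

**Corollary 3.1** *Let $S$ be the set constructed in Theorem 3.1 or Theorem 3.2, and write the corresponding bound on the loss as $\gamma G\varepsilon_S(V)$. Then $\|BV-V\|\le G\varepsilon_S(V)$ for all $V\in\mathcal F$. If $V$ minimizes $\varepsilon_S$ over $\mathcal F$ and $\pi$ is greedy for $V$, then*

$$\|V^*-V^\pi\|\le\gamma(1+\gamma)\,G\min_{U\in\mathcal F}\|U-V^*\|.$$

**Proof.** In both theorems, $m=m(V)\le K\varepsilon_S(V)$ and $G\ge dH(1+K)$. So $V-BV\le G\varepsilon_S(V)$. In the other direction, (1) gives

$$BV\le B\hat V+\gamma Hm\le\hat V+\gamma Hm\le V+dH\varepsilon_S(V)+(dH-1)m\le V+G\varepsilon_S(V).$$

For the second claim, note that $\varepsilon_S(V)\le\|BU-U\|\le(1+\gamma)\|U-V^*\|$ for every $U\in\mathcal F$. □

Since $\varepsilon_S(V)^2$ is at most the sum of the squared residuals over $S$, the two theorems also bound the loss in terms of an ordinary least-squares training error, with no concentrability coefficient.

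## 4 Results For State-Action Value Functions

### 4.1 Some Basic Definitions

For $Q:X\times A\to\mathbb R$, let

$$BQ(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}\max_{a'}Q(y,a').$$

The fixed point of this operator is $Q^*$. We write $Q^\pi(x,a)$ for the return from taking action $a$ at $x$ and then following $\pi$. A policy is greedy for $Q$ if $\pi(x)$ maximizes $Q(x,\cdot)$ at every $x$. For $S\subseteq X\times A$, let $\varepsilon_S(Q)$ be the maximum of $|BQ-Q|$ over $S$.

We fix a $d$-dimensional space $\mathcal G$ of such functions, containing the constants. We also suppose that each state-action pair has at most $c$ possible successors, so that $c=1$ in a deterministic environment. No such restriction was needed in Section 3.

### 4.2 Derivation of Performance Bounds

**Theorem 4.1** *Let $k$ be a positive integer and put $\bar b=|A|^c$. There are a constant $C$, depending only on $d$, $\bar b$, and $k$, and a set $S$ of at most*

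$$d+(\bar b+1)(2k+5)\,[(2k+2)(d+1)]^{2\bar b}$$

*state-action pairs such that, for every $Q\in\mathcal G$, every policy $\pi$ greedy for $Q$, and every state $x$,*

$$V^\pi(x)\ge V^*(x)-\frac{C\,\varepsilon_S(Q)}{(1-\gamma)^{1+1/k}}.$$

*Theorem 3.1 carries over in the same way, with $\bar b$ in place of $b$ and without the factor $\gamma$ in the numerator. Statements (i) and (ii) of Theorem 3.2 also hold for state-action value functions and sets of pairs, the first with $c=2$ and dimension at most $3$, and the second with $c=1$.*

**Proof.** We form a new decision problem with state set $X\times A$ and action set $A^c$. For each pair $(x,a)$, list its successors as $y_1,y_2,\dots$. The action $(a_1,\dots,a_c)$ earns $R(x,a)$ and leads to $(y_l,a_l)$ with probability $p^a_{xy_l}$. Unused components are ignored.

The state value backup of the new problem is the operator of Section 4.1, so its optimal value function is $Q^*$. If $\pi$ is greedy for $Q$, then the policy that chooses $a_l=\pi(y_l)$ is greedy in the new problem, and its return is $Q^\pi$. Let $S$ and $K$ be as in the proof of Theorem 3.1 or Theorem 3.2, applied to the new problem, and let $a^*$ be an optimal action at $x$. By (1),

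$$\begin{aligned}V^*(x)-V^\pi(x)&=Q^*(x,a^*)-Q^\pi(x,\pi(x))\\&\le Q(x,a^*)-Q(x,\pi(x))+dH\,[\varepsilon_S(Q)+m(Q)]\\&\le dH(1+K)\,\varepsilon_S(Q).\end{aligned}$$

This proves both performance bounds.

For the examples, replace each $V$ by $Q(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V(y)$. This preserves the greedy policies, raises the dimension by at most one, and gives

$$BQ(x,a)-Q(x,a)=\gamma\sum_yp^a_{xy}\,[BV(y)-V(y)].$$

In example (i), choose $j$ so that $S$ omits $(x_j,2)$, the only pair leading to $x_j$. Then $\varepsilon_S(Q)\le\lambda^{j-1}$, as before. In example (ii), the residual associated with $\theta$ is nonzero only at pairs leading to the state $\theta$. These sets of pairs are disjoint for different words, so $S$ misses one of them entirely. □

## 5 Discussion

A learning system ordinarily reduces the Bellman residual at some states and is then expected to act well at all of them. Williams and Baird (1993) justified the step from a uniformly small residual to good control. For linear approximators, the results here supply the step before it. There is always a training set on which a small residual is enough, and its size is independent of the number of states. The examples show that both qualifications in Theorem 3.2 belong to the problem itself. For a fixed number of actions, the required number of states lies between the orders $d^{|A|/2}$ and $d^{2|A|}$. If that number is not allowed to grow as $\gamma\to1$, the exponent of $1/(1-\gamma)$ can approach $1$ but cannot equal it.

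Two steps take the argument beyond the product of Weisz et al. (2021), which by itself bounds the smallest shortfall only by an $|A|$-th root. The first is inequality (1). It confines every witness to a neighborhood of one fixed function, of radius proportional to the witness's level. Actions with large shortfalls can then be set aside, much as in the elimination test of MacQueen (1967), and the bound becomes linear in the residual. The second is Lemma 3.4, which brings the exponent of $1/(1-\gamma)$ from $|A|$ down to $1+1/k$.

These are existence results. The construction of $S$ does not use $V^*$, but it does require a linear program over the whole model and a nonconvex search for witnesses. We give no efficient procedure for finding $S$, so the results do not replace a planner such as TensorPlan, which needs only a simulator. In addition, the curve selection argument supplies no numerical value for $C$, which may grow very quickly with $d$. Only Theorem 3.1 is shown to have a coefficient polynomial in $d$. When the residual is known to be as small everywhere as it is on $S$, the original bound of Williams and Baird remains the sharper one.

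Three questions remain open. The first is whether $C$ can be taken polynomial in $d$. The second is the exact power of $d$ in the size of the training set. The third is whether the dependence on the number of successors in Theorem 4.1 is necessary.
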